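# How many draws from a product or a ratio of densities can be made from samples of its factors?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe an $n$-sample from each of $k$ unknown densities $f_1,\dots,f_k$ on the $d$-dimensional torus. They are bounded away from zero and have arbitrary known Hölder regularities. Given real exponents $a_j$, we want to produce $m$ independent draws from the density proportional to $\prod_j f_j^{a_j}$. We determine the smallest possible total variation error for all $1\le m\le c_0n$, where $c_0$ is a small constant. The bounds match up to constants when the positive exponents are integers, which covers products, ratios and $1/f$. For general exponents they match up to a power of $\log(n/m)$, and the rate solves a fractional bin packing problem. We deduce a necessary and sufficient condition for the data to yield a direct sample of size proportional to $n$. For a product, the condition is that at most one factor has regularity $d/2$ or less. We also show that overfitting is necessary: a procedure that is rate-optimal for one draw from a product cannot be a uniformly consistent estimator in total variation.

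**Keywords.** Bernoulli factory. Le Cam deficiency. Logarithmic pooling. Minimax rate. Overfitting. Product of densities.

**AMS Classification.** 62B15-62G07-62C20

## 1 Introduction

Suppose that $k$ independent samples are given, the $j$th made of $n$ i.i.d. observations with unknown density $f_j$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For known real exponents $a_1,\dots,a_k$, we are interested in the density

$$\pi_f=\frac{f_1^{a_1}\cdots f_k^{a_k}}{\int f_1^{a_1}\cdots f_k^{a_k}},$$

from which nothing has been observed.

Comte and Duval (2022) study the product of two densities in dimension one. They plug an overfitted estimator of one factor into an estimator built on the other sample. If the first factor has regularity above $1/2$, the $\mathbb L^2$ rate is the one that a direct sample from the product would give. They aim to understand why overfitting helps, and they close by asking about several factors, higher dimension and the function $1/f$.

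We take up these questions in a form that does not depend on a loss function: can the data be turned into a direct sample from $\pi_f$, of what size, and with what accuracy? A *sampler* is a randomized map from the data to points $Z_1,\dots,Z_m$. The best error over a class of $f=(f_1,\dots,f_k)$ is

$$\Delta(n,m)=\inf_{\text{samplers}}\ \sup_f\ \big\|\mathcal L_f(Z_1,\dots,Z_m)-\pi_f^{\otimes m}\big\|_{TV},\tag{1}$$

where the law $\mathcal L_f$ includes the randomness of the data. This is a deficiency in the sense of Le Cam (1964). Any procedure designed for a direct $m$-sample can be run on the output. For a loss with values in $[0,1]$, its risk changes by at most the error of the sampler.

To see what is at stake, take two factors with regularities $\alpha_1\le\alpha_2$, and $m=1$. Drawing from a product of minimax estimators guarantees an error of order $n^{-\alpha_1/(2\alpha_1+d)}$. Weighting the first sample by an overfitted estimator of $f_2$, with bandwidth $n^{-1/d}$, suggests $n^{-\alpha_2/d}$. The true order is smaller still. For Hölder densities bounded away from zero and $1\le m\le c_0n$, we prove that

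$$\Delta(n,m)\asymp 1\wedge\Big\{\sqrt m\;n^{-\alpha_2/d}\Big(\frac mn\Big)^{\gamma_2/d}\Big\},\qquad \gamma_2=\min\Big\{\alpha_2,\frac{2(d+\alpha_2)}{d+2}\Big\}.\tag{2}$$

For the ratio $f_1/f_2$, the factor $(m/n)^{\gamma_2/d}$ disappears. Both facts are instances of one result, valid for any number of factors, any regularities and any exponents. It is sharp up to constants when the positive exponents are integers, and up to a power of $\log(n/m)$ otherwise.

Densities of the form $\pi_f$ occur in logarithmic pooling (Genest and Zidek (1986)) and in parallel Monte Carlo. Neiswanger *et al.* (2014) sample from a product of kernel estimators. The closest method to ours is the rejection sampler of Wang and Dunson (2013), which keeps a draw from one factor when draws from the others fall near it. For $k$ factors of regularity 2, its error per draw is $O(h^2)$ and its acceptance rate has order $h^{d(k-1)}$. This gives $(m/n)^{2/(d(k-1))}$ per draw, which we improve by a factor $n^{-2/d}$. Carlotti *et al.* (2026) estimate expectations under a product from samples alone, and leave sampling for future work. The exact method of Dai *et al.* (2019) requires evaluations of the densities.

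For discrete laws, the need for collisions when sampling exactly from a power is proved in arXiv:2612.47133. With a single factor, $a_1=1$ and $m>n$, criterion (1) is the sample amplification problem of Axelrod *et al.* (2022). We have not found in the literature the order of (1) for a product or a ratio of Hölder densities.

The paper is arranged as follows. Section 2 defines the rate and a sampler that attains it. Section 3 gives the lower bound and the necessity of overfitting. Section 4 makes the rate explicit in examples, and section 5 lists the limits of the results. Sections 6 and 7 contain the proofs for sections 2 and 3, and the appendix a lemma on convex hulls.

## 2 Sampling method

### 2.1 Assumptions and definition of the rate

We write $|\cdot|$ for the sup-norm distance and $B(y,t)$ for the associated closed ball. The Hölder norm $\|f\|_\alpha$ is the maximum of the sup norms of the derivatives of order less than $\alpha$ and of the Hölder seminorms, with exponent $\alpha-\lceil\alpha\rceil+1$, of those of order $\lceil\alpha\rceil-1$. We work under two assumptions.

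**[A1]** The supremum in (1) is over all densities with $\|f_j\|_{\alpha_j}\le L$ and $f_j\ge1/L$, where $\alpha_j>0$ and $L>1$ are known.

**[A2]** The $a_j$ are nonzero, and the trivial case $k=1$, $a_1=1$ is excluded.

Unless stated otherwise, constants depend only on $d,k,L$, the $a_j$ and the $\alpha_j$. We set $\bar\alpha=\max_j\alpha_j$, $a^+=(\max(a_j,0))_j$, and for $\delta>0$,

$$\gamma_j=\min\Big\{\alpha_j,\frac{2(d+\alpha_j)}{d+2}\Big\},\qquad \ell_j(\delta)=\frac d{\gamma_j}\log_+\frac{n^{-\alpha_j/d}}{\delta}.\tag{3}$$

A *pattern* is a vector $\nu\in\mathbb N^k$, seen as a collection of $\nu_j$ items of type $j$ and size $\ell_j$. Its *cost* is its total size once a largest item has been removed:

$$\Gamma_\ell(\nu)=\sum_j\nu_j\ell_j-\max_{j:\nu_j\ge1}\ell_j=\int_0^\infty\Big(\sum_j\nu_j\mathbf 1_{\ell_j>x}-1\Big)_+dx,\qquad \Gamma_\ell(0)=0.\tag{4}$$

The cost is nondecreasing in $\nu$ and in $\ell$, and the integral is convex in $\nu$. For $1\le m\le n$, a pattern is *admissible at level $\delta$* if $\Gamma_{\ell(\delta)}(\nu)\le\log(n/m)$. We define

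$$\delta_{\rm pack}=\inf\{\delta>0:\ a^+\text{ is a convex combination of patterns admissible at level }\delta\}$$

and, an empty maximum being zero,

$$\delta^*(n,m)=\max\Big\{\max_{j:\,a_j<0}n^{-\alpha_j/d},\ \max_{j:\,0<a_j<1}n^{-2\alpha_j/d},\ \delta_{\rm pack}\Big\}.\tag{5}$$

The condition defining $\delta_{\rm pack}$ is a variant of the fractional bin packing program of Gilmore and Gomory (1961). As removing items preserves admissibility, it is enough that some convex combination of admissible patterns dominate $a^+$ coordinatewise. If $a^+\in\mathbb N^k$, convexity shows that the condition reduces to the admissibility of $a^+$.

**Lemma 2.1.** *Under [A2], the following hold.*

*(i) If $u\ge0$ and $\ell'_j\le(\ell_j-u)_+$ for all $j$, then $\Gamma_{\ell'}\le(\Gamma_\ell-u)_+$.*

*(ii) If $m\le m'\le n'\le n$, then $\delta^*(n',m')\le\{nm'/(n'm)\}^{2\bar\alpha/d}\,\delta^*(n,m)$.*

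*(iii) $\delta^*(n,m)\ge n^{-2\bar\alpha/d}$.*

### 2.2 Sampler and error bound

We use rejection sampling, with the unknown acceptance probabilities replaced by *coins*, that is, randomized $\{0,1\}$-valued functions of the data. Each coin sees a bounded expected number of observations. It is thus a completely overfitted estimator, and only its bias matters.

**Proposition 2.1.** *Let $f=f_j$ be as in [A1], and write $\alpha=\alpha_j$, $\gamma=\gamma_j$. Fix an even integer $q\geq 2$ and $s_0>0$. There are constants $\Lambda,\mathfrak b>0$ with the following property. Let $y\in\mathbb T^d$, $0<h\le1/4$ and $\widehat f\in[1/L,L]$ be given, and set $\eta=|\widehat f-f(y)|+h^{\alpha\wedge1}$. From a Poisson process with intensity $\Lambda h^{-d}f$ on $B(y,h)$, one can build either of the following coins.*

*(a) For $|s|\le s_0$, a coin with success probability $\mathfrak b\,\bar f^{\,s}(1+O(\eta^q))$. Here $\bar f\in[1/(2L),2L]$ depends only on $f,y,h$, and $\bar f=f(y)+O(h^\alpha)$.*

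*(b) For $0<p\le1$, a coin with success probability*

$$\mathfrak b\,p\,f(y)\big(1+O(h^\alpha p^{\gamma/d}+h^{2\alpha}+\eta^q)\big).$$

*The constants may also depend on $q$ and $s_0$.*

Part (b) trades acceptance probability for bias. It explains (3): for $h=n^{-1/d}$, the leading bias is at most $\delta$ when $p=e^{-\ell_j(\delta)}$.

One round of the sampler at level $\delta$ has four steps.

1. Draw $N\asymp n$ independent admissible patterns with mean $a^+$.
2. For each pattern, take as proposal a fresh observation of the type of a largest item, called the *anchor*. For the empty pattern, take a uniform point.
3. Share the remaining observations among nearby proposals, so that no observation is used twice.
4. For each proposal, toss a coin (b) with $p=e^{-\ell_j(\delta)}$ for each item of type $j$ other than the anchor, a coin (a) with $s=a_j-\nu_j$ for each $j$, and a coin of known probability that equalizes the constants. Accept if all succeed.

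The anchor needs no coin, which is why it is free in (4).

**Theorem 2.1.** *Under [A1]-[A2], there are constants $c_0\in(0,1/e]$ and $C$ such that, for $1\le m\le c_0n$,*

$$\Delta(n,m)\le C\sqrt m\,\delta^*(n,m).$$

## 3 Lower bounds

### 3.1 Optimality of the rate

The next result applies to all samplers, including those whose outputs are not observations.

**Theorem 3.1.** *Under [A1]-[A2], there are constants $c_0\in(0,1/e]$, $c>0$ and $b\ge0$ such that, for $1\le m\le c_0n$,*

$$\Delta(n,m)\ge c\min\Big\{1,\ \frac{\sqrt m\,\delta^*(n,m)}{\log^b(n/m)}\Big\}.$$

*If every positive exponent is an integer, one can take $b=0$, so that*

$$\Delta(n,m)\asymp\min\{1,\sqrt m\,\delta^*(n,m)\}.$$

From now on $c_0$ is the smaller of the two constants of that name.

The proof shows that every accurate sampler resembles ours. When $a_j>0$ and $\ell_j$ is large, an output must have on average at least about $a_j$ observations of sample $j$ within a distance of order $n^{-1/d}e^{-\ell_j/d}$ (Lemma 7.2). These observations form a pattern, and the data do not contain enough expensive patterns to supply $m$ outputs (Lemma 7.3).

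### 3.2 Overfitting is necessary

For $m=1$, the conditional law $\widehat\pi$ of the output given the data is an estimator of $\pi_f$. The error of the sampler is its bias $\|\mathbb E_f\widehat\pi-\pi_f\|_{TV}$.

**Proposition 3.1.** *Assume [A1]-[A2], and let $a_j>0$ and $\varepsilon>0$. There is $c_\varepsilon>0$ such that, for $n$ large enough, every estimator $\widehat\pi$ taking values in the probability measures satisfies*

$$\sup_f\|\mathbb E_f\widehat\pi-\pi_f\|_{TV}\le n^{-\alpha_j/d-\varepsilon}\quad\Longrightarrow\quad\sup_f\mathbb E_f\|\widehat\pi-\pi_f\|_{TV}\ge c_\varepsilon.$$

For a product of $k\ge2$ densities, take $j$ with the smallest regularity. Then (3)-(5) give $\delta^*(n,1)\le n^{-\alpha_j/d-2\varepsilon}$ for small $\varepsilon$. Hence no rate-optimal sampler is a uniformly consistent estimator in total variation. Unavoidable bias-variance tradeoffs in other models are studied by Derumigny and Schmidt-Hieber (2023).

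## 4 Examples and consequences

In this section [A1]-[A2] hold and $1\le m\le c_0n$.

### 4.1 Explicit rates

• **Products.** Let all $a_j=1$ and $\alpha_1\le\dots\le\alpha_k$. Then $\ell_1\ge\dots\ge\ell_k$, and the packing condition is $\sum_{j\ge2}\ell_j\le\log(n/m)$. Solving it gives $\Delta(n,m)\asymp1\wedge\sqrt m\,\delta^*$ with

$$\delta^*=\max_{2\le i\le k}\Big(m\,n^{-1-\sum_{j=2}^i\alpha_j/\gamma_j}\Big)^{1/\sum_{j=2}^i(d/\gamma_j)}.$$

The regularity of the roughest factor plays no role. For $k=2$ this is (2). The advice of Comte and Duval (2022) to overfit the smoother density thus leads to the optimal rate for sampling. By (2), the error tends to zero if and only if $m=o(n^{2(\alpha_2+\gamma_2)/(d+2\gamma_2)})$.

• **Ratios.** For $\pi_f\propto f_1/f_2$ and for $\pi_f\propto1/f_2$, we have $\delta_{\rm pack}=0$, so that $\Delta(n,m)\asymp1\wedge\sqrt m\,n^{-\alpha_2/d}$. A factor in the numerator can be resolved below the spacing $n^{-1/d}$ of its sample. A factor in the denominator cannot.

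• **Geometric means.** If $0<a_j<1$ and $\sum_ja_j\le1$, then $\delta^*=n^{-2\min_j\alpha_j/d}$.

• **A case where packing matters.** Let $\pi_f\propto f_1f_2^{1/2}f_3$ with $\alpha_1\le\alpha_2\le\alpha_3$. A mixture with mean $(1,1/2,1)$ contains a pattern with $\nu_1+\nu_2\ge2$, and a pattern with at least three items. Its largest cost is therefore at least $\max(\ell_2,2\ell_3)$. The equal mixture of $(1,1,0)$ and $(1,0,2)$ attains this value, and

$$\delta^*=\max\big\{n^{-\alpha_2/d}(m/n)^{\gamma_2/d},\ n^{-\alpha_3/d}(m/n)^{\gamma_3/(2d)}\big\}.$$

This mixture contains $f_3$ twice or not at all, although its exponent is 1.

### 4.2 When does the inverse problem reduce to the direct one?

**Corollary 4.1.** *Assume [A1]-[A2] and fix $\kappa\in(0,c_0]$. Then $\Delta(n,\lfloor\kappa n\rfloor)\to0$ if and only if*

1. *$\alpha_j>d/2$ whenever $a_j<0$,*
2. *$\alpha_j>d/4$ whenever $0<a_j<1$, and*
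3. *$\sum_{j:\,\alpha_j\le d/2}a_j^+\le1$.*

Indeed, $\log(n/m)$ is bounded, and $\delta^*(n,m)\asymp\delta^*(n,n)$ by Lemma 2.1 and monotonicity in $m$. By Theorems 2.1 and 3.1, the criterion is $\sqrt n\,\delta^*(n,n)\to0$. For $m=n$, a pattern is admissible when it has at most one item of positive size. The packing condition then reads $\sum_{j:\,\delta<n^{-\alpha_j/d}}a_j^+\le1$, and the three terms of (5) give the three conditions.

For two factors and $d=1$, we recover the threshold $1/2$ of Comte and Duval (2022), now as a necessary and sufficient condition for the reduction. For one particular loss, less regularity may suffice.

## 5 Concluding remarks

The results have several limits. The lower bound on the densities is used throughout, and we say nothing about densities that vanish or about boundaries. The sampler depends on the regularities and on $L$. Its constants are large, and we do not propose it as a practical algorithm. We do not treat $m>c_0n$. Finally, when some positive exponent is not an integer, we do not know whether the logarithm in Theorem 3.1 can always be removed.

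## 6 Proofs of section 2

The letters $c,C$ stand for positive constants that need not be the same at each occurrence. Since $n\ge1/c_0$, we may assume that $n$ is large.

### 6.1 Proof of Lemma 2.1

(i) The integrand in (4) is integer-valued and nonincreasing in $x$, and $\Gamma_{\ell'}$ is at most its integral over $(u,\infty)$. If that integral is positive, the integrand is at least 1 on $(0,u)$.

(ii) Let $u=\log\{nm'/(n'm)\}$. Replace $(n,\delta)$ by $(n',\delta e^{2u\bar\alpha/d})$. As $\gamma_j\le\alpha_j\le\bar\alpha$, the new sizes are at most $(\ell_j-u)_+$. By (i), admissible patterns now have cost at most $\log(n'/m')$. The first two terms in (5) grow by at most the factor $e^{2u\bar\alpha/d}$.

(iii) Note that

$$\delta<n^{-2\alpha_j/d}\quad\Longrightarrow\quad\ell_j(\delta)>\log n.\tag{6}$$

Suppose that $\delta^*<\delta<n^{-2\bar\alpha/d}$. By (5), all $a_j\ge1$. By (6), admissible patterns have at most one item, so $\sum_ja_j\le1$. This contradicts [A2]. □

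### 6.2 Preliminary tools

The first lemma is an approximate Bernoulli factory. It uses the polynomial method of Keane and O'Brien (1994) and Nacu and Peres (2005).

**Lemma 6.1.** *Let $K=(K_1,\dots,K_D)$ be functions on $[-1,1]^d$ bounded by $C_0$, and let $q\geq2$ be even. Let $G$ have derivatives of orders $0,\dots,q$ bounded by $C_0$ within distance $1/C_0$ of $\int K$, with $G(\int K)\ge1/C_0$. There are $\Lambda_0,\mathfrak b_0>0$ and a coin, built on a Poisson process with intensity $\Lambda_0u$ for an unknown $u$, whose success probability is*

$$\mathfrak b_0\,G\big(\textstyle\int Ku\big)+O(\|u-1\|_\infty^q)\qquad\text{whenever }\|u-1\|_\infty\le c.$$

*All constants depend only on $C_0,D,q,d$.*

**Proof.** Put $K_0=0$. For an integer $S$, take $\Lambda_0=2C_0S(D+1)$. By thinning, we obtain for each $0\le i\le D$ a family of $S$ Poisson processes with intensity $(K_i+C_0)u$, all independent. The number $T_i$ of empty ones is binomial with parameters $S$ and $y_i=\exp(-\int(K_i+C_0)u)$.

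Since $\int K_iu=\log(y_0/y_i)$, the quantity $G(\int Ku)$ is a smooth function of $y$ near the known point $y^\circ$ corresponding to $u=1$. Let $P(y)$ be its Taylor polynomial of degree $q-1$ at $y^\circ$, plus $C_1\|y-y^\circ\|_2^q$. For $C_1$ large, $P\ge1/(2C_0)$ on $[0,1]^{D+1}$.

In $P$, replace each power $y_i^l$ by $T_i(T_i-1)\cdots(T_i-l+1)/\{S(S-1)\cdots(S-l+1)\}$. This gives an unbiased estimator $\widehat P$ of $P(y)$, which differs from $P(T/S)$ by $O(1/S)$. For a large constant $S$ and a small $\mathfrak b_0$, we thus have $0\le\mathfrak b_0\widehat P\le1$. Declare success with probability $\mathfrak b_0\widehat P$. □

The second lemma serves to share the observations. Its Lipschitz envelope is borrowed from the minimal radius of stochastic homogenization (Gloria *et al.* (2020)).

**Lemma 6.2.** *Let $Y_1,\dots,Y_N$ be i.i.d. with density at most $L$, and $N\ge4^d$. There are radii $h_i\in(0,1/4]$, functions of $(Y_1,\dots,Y_N)$, such that*

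$$\sum_ih_i^{-d}\mathbf 1_{B(Y_i,h_i)}\le CN\quad\text{everywhere},\qquad \mathbb E h_i^s\le C_sN^{-s/d}\quad\text{for all }s>0.$$

**Proof.** Fix a large $C_0\ge4^d$. Call $B(y,t)$ crowded if it contains more than $C_0Nt^d$ of the points; this forces $t<1/4$. Set

$$h(x)=N^{-1/d}\vee\sup\{t-|x-y|/2:\ B(y,t)\text{ crowded}\},\qquad h_i=h(Y_i).$$

The function $h$ is $1/2$-Lipschitz. If $|x-Y_i|\le h_i$, then $2h(x)/3\le h_i\le2h(x)$. All such $Y_i$ lie in $B(x,2h(x))$, which is not crowded. The sum at $x$ is therefore at most $3^dC_0N$.

If $h_i>v\ge N^{-1/d}$, some crowded ball of radius $t>v$ lies in $B(Y_i,3t)$. Hence, for some $v_l=2^lv$ with $l\ge0$, the ball $B(Y_i,6v_l)$ contains more than $C_0Nv_l^d$ points. For $C_0$ large, the Chernoff bound gives this event probability at most $e^{-Nv_l^d}$. So $\mathbb P(h_i>v)\le Ce^{-Nv^d}$, which yields the moments. □

### 6.3 Proof of Proposition 2.1

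Put $u(z)=f(y+hz)/\widehat f$ on $[-1,1]^d$. Rescaling and thinning give two independent Poisson processes with intensity any prescribed constant times $u$, provided $\Lambda$ is large. We have $u\le L^2$ and $\|u-1\|_\infty\le C\eta$. If $T_u$ is the Taylor polynomial of $u$ at 0 of degree $\lceil\alpha\rceil-1$, then

$$|u(z)-T_u(z)|\le C(h|z|)^\alpha.\tag{7}$$

For a signed measure $\mu$ on $[-t,t]^d$, let $\Pi_t\mu$ be the polynomial of degree less than $\alpha$ on that cube, extended by zero, that has the same moments of order less than $\alpha$. By scaling,

$$\|\Pi_t\mu\|_\infty\le Ct^{-d}\max_{|\beta|<\alpha}t^{-|\beta|}\Big|\int z^\beta d\mu\Big|.\tag{8}$$

**Study of (a).** Let $\mu_0$ be the Dirac mass at 0. Let $\bar f$ be $\int(\Pi_1\mu_0)(z)f(y+hz)dz$, truncated to $[1/(2L),2L]$. By (7), $\bar f=f(y)+O(h^\alpha)$. Apply Lemma 6.1 with $K=\Pi_1\mu_0$ and $G(x)=x^s$, and multiply by a coin of known probability $\widehat f^{\,s}/L^{s_0}$. This proves (a) when $\eta$ is below a small constant, as the truncation is then inactive. For larger $\eta$ the bound is trivial.

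**Study of (b).** Set

$$r=p^{1/d},\qquad\rho=r^{2/(d+2)},\qquad\sigma=\rho^d=(r/\rho)^2.$$

Then $r\le\rho\le1$ and $r^\alpha+\sigma\rho^\alpha\le2r^\gamma$. Let $\varphi$ be the uniform density on $[-r,r]^d$, and $\mu=\mu_0-\varphi$. The moments of $\mu$ of orders 0 and 1 vanish. Those of order $l\ge2$ are bounded by $r^l\le\sigma\rho^l$. Define

$$A=\int\varphi u,\qquad \bar A=\int(\Pi_1\varphi)u,\qquad E=\sigma\int(\Pi_\rho\varphi-\Pi_1\varphi)u,$$

$$B=\int(\Pi_\rho\mu)u,\qquad\bar B=\sigma^{-1}\int(\Pi_1\mu)u.$$

By (8), each of $pA,\bar A,E,B,\bar B$ is the integral of $u$ against a known kernel that is bounded uniformly in $p$. For $u=1$ their values are $p,1,0,0,0$. Moreover, $\Pi_\rho\mu$ and $\Pi_1\mu$ have $\mathbb L^1$ norm $O(\sigma)$. Subtracting $T_u$ and using (7), we get

$$A+B=u(0)+O(h^\alpha r^\gamma),\qquad A-\bar A=O(h^\alpha),$$

$$B-\sigma\bar B=O(h^\alpha),\qquad E=\sigma(A-\bar A)+O(h^\alpha r^\gamma).$$

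When $\eta$ is small, $A$ and $\bar A$ are close to 1, and

$$\frac BA=\frac B{\bar A}-\frac{B(A-\bar A)}{\bar A^2}+O(h^{2\alpha})=\frac B{\bar A}-\frac{\bar BE}{\bar A^2}+O(h^{2\alpha}+h^\alpha r^\gamma).\tag{9}$$

We multiply three independent coins. The first succeeds if a process thinned to intensity $p\varphi u$ has exactly one point, which has probability $pAe^{-pA}$. The second is given by Lemma 6.1 with

$$G=e^{pA}\big(1+B/\bar A-\bar BE/\bar A^2\big).$$

The third has probability $\widehat f/L$. By (9), all three succeed with probability

$$\frac{\mathfrak b_0}L\,p\,\widehat f\,\big(A+B+O(h^{2\alpha}+h^\alpha r^\gamma+\eta^q)\big).$$

As $\widehat fu(0)=f(y)$, this proves (b) for small $\eta$. For larger $\eta$, the first coin has probability at most $L^2p$, so the relative error is $O(1)=O(\eta^q)$. Extra coins of known probability make $\mathfrak b$ the same in (a) and (b). □

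### 6.4 Proof of Theorem 2.1

Let $M\ge1$ be a constant to be chosen, with $Mm\le n$. Put $\delta=2\delta^*(n,Mm)$ and $p_j=e^{-\ell_j(\delta)}$.

**Patterns.** By Lemma 8.1(i), followed by a random removal of items, there is a random pattern $\nu$ such that

$$\mathbb E\nu=a^+,\qquad\Gamma_{\ell(\delta)}(\nu)\le\log\frac n{Mm},\qquad\max_j\nu_j\le T(a^+).$$

Let $j(\nu)$ be the type of its anchor, with $j(0)=0$ and $f_0=1$. Let $J_1=\{j:n^{-2\alpha_j/d}\le\delta\}$. By (6), an item of type $j\notin J_1$ can only be the anchor, so $\nu_j\le1$. For such $j$, (5) gives $a_j\ge1$. Hence

$$\nu_j=a_j=1\quad\text{almost surely, for }j\notin J_1.\tag{10}$$

**One round.** Split each sample into three equal parts, up to rounding.

From the first, compute a histogram $\widehat f_j$ with about $\sqrt n$ cubic cells, truncated to $[1/L,L]$. By the Bernstein inequality, $\mathbb E\|\widehat f_j-f_j\|_\infty^s\le C_sn^{-cs}$ for all $s>0$.

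From the second, form $N=\lfloor c_1n\rfloor$ i.i.d. pairs $(\nu^{(i)},Y_i)$, where $Y_i$ has density $f_{j(\nu^{(i)})}$ given $\nu^{(i)}$. The marginal density of $Y_i$ is $g=\mathbb Ef_{j(\nu)}\in[1/L,L]$. Let $h_i$ be given by Lemma 6.2.

From the third, form a Poisson process with intensity $nf_j/6$; this is possible except with probability $e^{-cn}$. Give each of its points $x$ to proposal $i$ with probability $6\Lambda'n^{-1}h_i^{-d}\mathbf 1_{B(Y_i,h_i)}(x)$, where $\Lambda'=(T(a^+)+1)\Lambda$. For $c_1$ small these probabilities sum to at most 1. Given the proposals, we obtain independent Poisson processes with intensities $\Lambda'h_i^{-d}f_j$ on the balls $B(Y_i,h_i)$.

We can therefore toss the coins of step 4 independently, with $y=Y_i$, $h=h_i$ and $\widehat f=\widehat f_j(Y_i)$. The product of the $p_j$ over the items other than the anchor is at least $Mm/n$. So the equalizing coin can be chosen such that a proposal with pattern $\nu$ is accepted with probability

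$$\mathfrak b_1\frac{Mm}n\,\frac{\prod_jf_j(Y_i)^{\nu_j}\,\bar f_{ij}^{\,a_j-\nu_j}}{f_{j(\nu)}(Y_i)}\,(1+O(e_i)).$$

Here $\mathfrak b_1$ is a small constant, $\bar f_{ij}$ and $\eta_{ij}$ are the quantities $\bar f$ and $\eta$ of Proposition 2.1, and

$$e_i=\sum_j\eta_{ij}^q+\sum_{j\in J_1}\big(h_i^{\alpha_j}p_j^{\gamma_j/d}+h_i^{2\alpha_j}\big)+\sum_{j:\,a_j<0}h_i^{\alpha_j}.$$

By (3), (5), Lemma 6.2 and Lemma 2.1(iii), we have $\mathbb Ee_i^2\le C\delta^2$ once $q$ is a large enough constant.

Now condition on the histograms and on all the $Y_i$, but not on the patterns. The acceptance indicators are still independent. The conditional law of $\nu^{(i)}$ is that of $\nu$ weighted by $f_{j(\nu)}(Y_i)/g(Y_i)$. The acceptance probability is therefore

$$\beta_i=\beta^*(Y_i)\;\mathbb E_\nu\exp\Big(\sum_j(\nu_j-a_j)\log\frac{f_j(Y_i)}{\bar f_{ij}}\Big)(1+O(e_i)),\qquad\beta^*=\mathfrak b_1\frac{Mm}n\,\frac{\prod_jf_j^{a_j}}g.$$

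The $j$th logarithm is $O(h_i^{\alpha_j})$. The terms with $j\notin J_1$ vanish by (10), those with $a_j<0$ are $O(e_i)$, and the others are centered. A second-order expansion gives $\beta_i=\beta^*(Y_i)(1+O(e_i))$.

Compare this with the ideal round, which accepts $Y_i$ with probability $\beta^*(Y_i)$. Taking $\mathfrak b_1$ so that $\beta^*\le1/2$, the Kullback divergence between the two rounds is at most

$$\sum_i\mathbb E\frac{(\beta_i-\beta^*(Y_i))^2}{\beta^*(Y_i)(1-\beta^*(Y_i))}\le CMm\delta^2.$$

In the ideal round, the accepted points are i.i.d. with density $\pi_f$ given their number. This number is binomial with mean at least $cMm$, where $c$ does not depend on $M$. Fix $M$ so that the mean is at least $8m$. Then fewer than $m$ points are accepted with probability at most $e^{-m}$. By the Pinsker inequality and Lemma 2.1, the actual and ideal rounds are within $C\sqrt m\,\delta^*(n,m)$ in total variation.

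**Restarts.** If $m\ge\sqrt n$, output the first $m$ accepted points of one round, or arbitrary points if there are too few. The term $e^{-m}$ is negligible by Lemma 2.1(iii).

If $m<\sqrt n$, run independent rounds $l=1,\dots,\lceil\log^2n\rceil$ on $n_l=\lfloor n/(2l^2)\rfloor\ge Mm$ observations per sample. Use the first round that accepts at least $m$ points. Couple each round with its ideal version, independently. The outputs can differ only if, for some $l$, round $l$ differs and all earlier ideal rounds fail. By Lemma 2.1, the error is at most

$$\sum_le^{-(l-1)}C\sqrt m\,\delta^*(n_l,m)+e^{-\log^2n}\le C\sqrt m\,\delta^*(n,m).\qquad\square$$

## 7 Proofs of section 3

### 7.1 Preliminary reduction

Fix a sampler with worst-case error $\tau_0$. There is $c_L\in(0,1/4]$ such that $f_j=e^{\xi_j}/\int e^{\xi_j}$ satisfies [A1] whenever $\|\xi_j\|_{\alpha_j}\le c_L$. Suppose that we observe independent Poisson processes $\mathcal X_j$ with intensities $2ne^{\xi_j}$, and run the sampler on $n$ randomly chosen points of each. The error is at most $\tau=\tau_0+ke^{-cn}$. By Lemma 2.1(iii), it suffices to bound $\tau$ from below. We assume $\tau\le1/4$ and set

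$$\delta=\tau/\sqrt m,\qquad R=n^{-1/d}.$$

The $\xi_j$ will depend on a random parameter $\theta$, and we write $\pi_\theta$ for the target. Let $\mathbb P$ be the joint law of $\theta$, the processes and the output $Z=(Z_1,\dots,Z_m)$. Let $\mathbb P^*$ be the law of $(\theta,Z)$ when $Z\sim\pi_\theta^{\otimes m}$ given $\theta$. The two laws of $(\theta,Z)$ are within $\tau$ in total variation. Finally, $I$ is an independent uniform index in $\{1,\dots,m\}$.

### 7.2 A score identity

For $t\le R$, partition the torus into equal cubes $Q$ of side $t'\in[t/4,t/2]$. Let $\psi_Q$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, equal to 1 on $Q$ and to 0 at distance $t'$ or more from $Q$. For $z\in Q$, set

$$W^{(0)}_t(z,x)=\psi_Q(x),\qquad W^{(2)}_t(z,x)=\psi_Q(x)\,\|x-z\|_2^2/t^2.$$

Both kernels vanish for $|x-z|>t$. On the diagonal they equal 1 and 0 respectively.

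A *layer* $l$ consists of an index $j=j(l)$, a scale $t_l\le R$, one of the two kernels $W_l$ at that scale, and a weight $w_l>0$. We write $W_l^\circ$ for the diagonal value.

**Lemma 7.1.** *Take finitely many layers with $\sum_lw_l\le1$. There are a prior on $\theta$ and a probability $\mathbb Q\le2\mathbb P$ such that, for every layer,*

$$\Big|\mathbb E_{\mathbb Q}\sum_{x\in\mathcal X_j}W_l(Z_I,x)-a_jW_l^\circ\Big|\le Cw_l^{-2}\big(nt_l^d+\delta\,t_l^{-\alpha_j}\big).\tag{11}$$

*Moreover, $\mathbb Q$-almost surely, the number $P_0$ of ordered pairs $i\ne i'$ with $|Z_i-Z_{i'}|\le2R$ is at most $Cm$.*

The proof integrates by parts against the prior, as in the van Trees inequality (Gill and Levit (1995)) and the score attack of Cai *et al.* (2023). The additional ingredient is a smooth cutoff common to all layers, which converts the total variation error $\tau$ into the accuracy $\tau/\sqrt m$.

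**Proof.** *The prior.* Expanding the square around the center of each cube, write $W_l(z,x)=\sum_{\lambda\in\mathcal I_l}\chi_\lambda(z)\psi_\lambda(x)$, with at most $d+2$ indices per cube. Here $\chi_\lambda$ is bounded and vanishes outside its cube $Q$, and $\psi_\lambda$ is $\psi_Q$ times a fixed polynomial in the rescaled variable. The sets $\mathcal I_l$ are taken disjoint. Put

$$\xi_j=\sum_{l:\,j(l)=j}\epsilon_l\sum_{\lambda\in\mathcal I_l}\theta_\lambda\psi_\lambda,\qquad\epsilon_l=c\,w_l\,t_l^{\alpha_j}.$$

The $\theta_\lambda$ are i.i.d. with density proportional to $(1-x^2)^2$ on $[-1,1]$. Within a layer the supports have bounded overlap, so $\|\xi_j\|_{\alpha_j}\le c_L$ for $c$ small. The prior score $s(x)=-4x/(1-x^2)$ has a finite second moment and satisfies $|s'|\le C(1+s^2)$. Write $s_\lambda=s(\theta_\lambda)$.

*Directional derivatives.* Define

$$v_\lambda=\sum_i\chi_\lambda(Z_i),\qquad D_l=\sum_{\lambda\in\mathcal I_l}v_\lambda\frac{\partial}{\partial\theta_\lambda},\qquad F_l=\sum_iW_l(Z_i,\cdot),$$

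so that $D_l\xi_{j(l)}=\epsilon_lF_l$. Let $q(\theta,Z)$ be the density of $\mathbb P^*$, and set

$$H_l=D_l\log q=\sum_{\lambda\in\mathcal I_l}v_\lambda s_\lambda+a_j\epsilon_l\Big(\sum_iF_l(Z_i)-m\int F_l\pi_\theta\Big),\qquad G_l=\sum_{\lambda\in\mathcal I_l}v_\lambda^2(1+s_\lambda^2).$$

Since $mt_l^d\le1$, we have $m\int F_l^2\pi_\theta\le CG_l$. Also, $D_l\int F_{l'}\pi_\theta$ is $a_{j(l)}\epsilon_l$ times the covariance of $F_l$ and $F_{l'}$ under $\pi_\theta$. It follows that

$$|D_lH_{l'}|\le C\sqrt{G_lG_{l'}},\qquad|D_lG_{l'}|\le CG_l^{3/2}\mathbf 1_{l=l'}.\tag{12}$$

Next, $\mathbb E^*(v_\lambda^2\,|\,\theta)\le Cmt_l^d$, so $\mathbb E^*G_l\le Cm$. As $q$ and its gradient in $\theta$ vanish on the boundary, $\mathbb E^*H_l^2=-\mathbb E^*D_lH_l\le Cm$.

*The cutoff.* Let $P_l$ be the number of ordered pairs $i\ne i'$ with $|Z_i-Z_{i'}|\le t_l$, and

$$\Xi=\frac{P_0}m+\sum_lw_l\Big(\frac{H_l^2+G_l}m+\frac{P_l}{m^2t_l^d}\Big).$$

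Then $\mathbb E^*\Xi\le C_1$ for a constant $C_1$. Let $\omega=\zeta(\Xi/(4C_1))$, where $\zeta$ is smooth with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. We have $\mathbb E\omega\ge\mathbb E^*\omega-\tau\ge1/2$. Take $d\mathbb Q=\omega\,d\mathbb P/\mathbb E\omega$. The bound on $P_0$ follows.

By (12), $|D_l\Xi|\le C\sqrt{G_l}\,\Xi$. Hence the function $S_l=D_l\omega+\omega H_l$ of $(\theta,Z)$ is bounded by $C\sqrt{m/w_l}$. Integration by parts in $\theta$ gives $\mathbb E^*S_l=0$, so

$$|\mathbb ES_l|\le C\tau\sqrt{m/w_l}.\tag{13}$$

*The data.* Under $\mathbb P$, the output depends on $\theta$ only through the processes. Given the processes and $Z$, the density of $\theta$ is thus the prior multiplied by a constant times $\exp\sum_j\{\sum_{x\in\mathcal X_j}\xi_j(x)-2n\int e^{\xi_j}\}$. Integration by parts against this density gives

$$\mathbb E\Big[D_l\omega+\omega\sum_{\lambda\in\mathcal I_l}v_\lambda s_\lambda+\omega\epsilon_l\Big(\sum_{x\in\mathcal X_j}F_l(x)-2n\int F_le^{\xi_j}\Big)\Big]=0.$$

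Subtracting $\mathbb ES_l$, we obtain the exact identity

$$\mathbb E\,\omega\Big[\sum_{x\in\mathcal X_j}F_l(x)-a_j\sum_iF_l(Z_i)-2n\int F_le^{\xi_j}+a_jm\int F_l\pi_\theta\Big]=-\frac{\mathbb ES_l}{\epsilon_l}.$$

The two terms with integrals are $O(mnt_l^d)$. On $\{\omega>0\}$, we have $|\sum_iF_l(Z_i)-mW_l^\circ|\le CP_l\le Cm^2t_l^d/w_l$. Dividing by $m\mathbb E\omega$ and using (13) gives (11). □

### 7.3 Clusters around the output

Write $\ell_j=\ell_j(\delta)$ and $J=\{j:a_j>0,\ \ell_j>0\}$. For $j\in J$, let $r_j=Re^{-\ell_j/d}$, and let $N_j(t)$ be the number of points of $\mathcal X_j$ in $B(Z_I,t)$.

**Lemma 7.2.** *The layers can be chosen so that, for all $j\in J$ and $r_j\le t\le R$,*

$$\mathbb E_{\mathbb Q}N_j(t)\ge a_j-C(r_j/t)^c.$$

**Proof.** We give total weight at most $1/k$ to each $j\in J$, and drop the index $j$. By (3), $\delta=R^\alpha(r/R)^\gamma$. Define $\rho$ by $n\rho^{d+\alpha}=\delta$, that is, $\rho/R=(r/R)^{\gamma/(d+\alpha)}$. Then $r<\rho<R$, and $r/\rho$ is a fixed positive power of $r/R$. As $N(t)$ is nondecreasing, it suffices to treat $r\le t\le\rho$.

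If $\alpha\le2$, then $\delta=r^\alpha$. Use the kernels $W^{(0)}$ at the scales $t_l=2^lr\le\rho$, $l\geq0$, with $w_l=c(l+1)^{-2}$. At these scales $nt_l^d\le\delta t_l^{-\alpha}$. So (11) gives $\mathbb E_{\mathbb Q}N(t_l)\ge a-C(l+1)^42^{-l\alpha}$, which is enough.

If $\alpha>2$, then $n\rho^d=\delta\rho^{-\alpha}=(r/\rho)^2$. Use both kernels at the single scale $\rho$, with constant weights. We have

$$\mathbf 1_{|x-z|\le t}\ge W^{(0)}_\rho(z,x)-(\rho/t)^2W^{(2)}_\rho(z,x),$$

so (11) gives $\mathbb E_{\mathbb Q}N(t)\ge a-C(r/t)^2$. □

We keep this choice of $\mathbb Q$. For $j\in J$, put

$$V_j(t)=\min\Big\{\ell_j,\ 2d\log_+\frac{\sqrt{r_jR}}t\Big\}=2d\int_{r_j}^{\sqrt{r_jR}}\mathbf 1_{t\le s}\,\frac{ds}s.$$

Let $x(z)$ be a point of $\mathcal X=\bigcup_{j\in J}\mathcal X_j$ nearest to $z$, if $\mathcal X$ is not empty, and set

$$U(z)=\sum_{j\in J}\ \sum_{x\in\mathcal X_j\setminus\{x(z)\}}V_j(|x-z|),\qquad U=U(Z_I).$$

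**Lemma 7.3.** *We have $\mathbb E_{\mathbb Q}e^{U/2}\le C\sqrt{n/m}$.*

**Proof.** For $x\in\mathcal X$, let $\widetilde U(x)=\sum_{j\in J}\sum_{x'\in\mathcal X_j\setminus\{x\}}V_j(|x'-x|/2)$. Since $|x'-x(z)|\le2|x'-z|$, we have $U(z)\le\widetilde U(x(z))$. Moreover, $U(z)=0$ unless $|x(z)-z|\le R$. Now

$$\int\big(e^{V_j(|y|/2)}-1\big)dy\le\int_{\mathbb R^d}\min\Big\{\frac{R^d}{r_j^d},\frac{(4r_jR)^d}{|y|^{2d}}\Big\}dy\le\frac Cn.$$

The Mecke formula and the Laplace functional of a Poisson process (Last and Penrose (2017)), applied given $\theta$, yield $\mathbb E\sum_{x\in\mathcal X}e^{\widetilde U(x)}\le Cn$.

Let $M_i\ge1$ be the number of outputs in $B(Z_i,2R)$. Outputs that lie within $R$ of a common nearest point are within $2R$ of each other. Therefore

$$\sum_i\frac{e^{U(Z_i)}}{M_i}\le m+\sum_{x\in\mathcal X}e^{\widetilde U(x)}.$$

Under $\mathbb Q$ we have $\sum_iM_i=m+P_0\le Cm$. The Cauchy-Schwarz inequality and $\mathbb Q\le2\mathbb P$ conclude the proof. □

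### 7.4 Proof of Theorem 3.1

We treat the terms of (5) separately, and write $B=\log(n/m)\ge1$. Note that

$$\ell_j(\delta e^{u\bar\alpha/d})\le(\ell_j-u)_+\qquad\text{for all }u\ge0.\tag{14}$$

**Study of $\delta_{\rm pack}$ when $a^+\in\mathbb N^k$.** If $J$ is empty, $a^+$ has cost zero. Otherwise, Lemma 7.2 gives, for $j\in J$,

$$\mathbb E_{\mathbb Q}\sum_{x\in\mathcal X_j}V_j(|x-Z_I|)=2d\int_{r_j}^{\sqrt{r_jR}}\mathbb E_{\mathbb Q}N_j(s)\,\frac{ds}s\ge a_j\ell_j-C.$$

Sum over $j$. The nearest point contributes at most $\max_{j\in J}\ell_j$. By Lemma 7.3 and the Jensen inequality, $\mathbb E_{\mathbb Q}U\le B+C$. Thus $\Gamma_\ell(a^+)\le B+C$. By (14) and Lemma 2.1(i), $a^+$ is admissible at a level $C\delta$. Hence $\delta_{\rm pack}\le C\delta$.

**Study of $\delta_{\rm pack}$ in general.** Let $u=C_2(1+\log B)$, with $C_2$ to be chosen, and $J'=\{j\in J:\ell_j>u+1\}$. Define the random pattern $\nu$ by

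$$\nu_j=N_j\big(r_je^{u/(2d)}\big)\ \text{ for }j\in J',\qquad\nu_j=0\ \text{ otherwise}.$$

Each point $x$ counted in $\nu_j$ has $V_j(|x-Z_I|)\ge\ell_j-u>1$. Consequently

$$\Gamma_{(\ell-u)_+}(\nu)\le U,\qquad\sum_j\nu_j\le U+1.$$

Let $\nu'=\nu\mathbf 1_{U\le B+u}$. Its entries are at most $T=B+u+1$. By Lemma 7.3, $\mathbb Q(U>B+v)\le Ce^{-v/2}$ for all $v\ge0$. Together with Lemma 7.2, this gives

$$\mathbb E_{\mathbb Q}\nu'_j\ge a_j-CTe^{-cu},\qquad j\in J'.$$

By taking $C_2$ large, we make $T^{k+2}e^{-cu}$ as small as we wish, uniformly in $B\ge1$. Lemma 8.1(ii) then provides a convex combination of values of $\nu'$ that dominates $(a_j\mathbf 1_{j\in J'})_j$.

Add to each of these patterns $\lceil a_j^+\rceil$ items of each type $j\notin J'$. The combination now dominates $a^+$. At level $\delta e^{(2u+1)\bar\alpha/d}$, the added items have size zero by (14), and the costs are at most $B$ by Lemma 2.1(i). Hence

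$$\delta_{\rm pack}\le\delta e^{(2u+1)\bar\alpha/d}\le C\delta B^b,\qquad b=2C_2\bar\alpha/d.$$

**Study of a negative exponent.** Let $a_j<0$. Apply Lemma 7.1 with the single kernel $W^{(0)}$ at scale $\kappa R$, $\kappa\le1$. The sum in (11) is nonnegative, so

$$|a_j|\le C\big(\kappa^d+\delta(\kappa R)^{-\alpha_j}\big).$$

For a small constant $\kappa$, this gives $\delta\ge c\,n^{-\alpha_j/d}$.

**Study of an exponent $a=a_j\in(0,1)$.** We use another prior. Partition the torus into equal cubes $Q$ of side $t\in[\kappa R/2,\kappa R]$, with $\kappa$ a small constant. Let $\phi_Q$ be a rescaled smooth bump with values in $[0,1]$, supported in $Q$ and equal to 1 on the concentric cube $Q'$ of side $t/2$. Take $\xi_i=0$ for $i\ne j$, and

$$e^{\xi_j}=1+\epsilon\sum_Q\theta_Q\phi_Q,\qquad\epsilon=ct^{\alpha_j},$$

with the $\theta_Q$ i.i.d. uniform on $\{-1,0,1\}$. Let $\lambda=2n\int\phi_Q\le2\kappa^d$.

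Given $\theta$, draw independent signs $\sigma_Q$ with means $\frac14(3\theta_Q^2-2)e^{\lambda\epsilon\theta_Q}$. Let $\mathcal S$ be the set of cubes $Q$ that contain exactly one output, located in $Q'$. Complete $(\sigma_Q)_{Q\in\mathcal S}$ by fair signs to a total of $2m+1$, and let $\mathcal A$ be the event that the majority is positive. This is a randomized test based on $(\theta,Z)$, so $\mathbb P(\mathcal A)-\mathbb P^*(\mathcal A)\le\tau$.

Under $\mathbb P$, given the processes and $Z$, the $\theta_Q$ are independent, with weights proportional to

$$e^{-\lambda\epsilon\theta_Q}\prod_{x\in\mathcal X_j}(1+\epsilon\theta_Q\phi_Q(x)).$$

The product is a convex function of $\theta_Q\in[-1,1]$. The conditional mean of $\sigma_Q$ is a positive multiple of its second difference, and so is nonnegative. Hence $\mathbb P(\mathcal A)\ge1/2$.

Under $\mathbb P^*$, introduce a variable $s$ which, given $(\theta,Z)$, is Gamma with shape $m$ and rate $\int e^{a\xi_j}\ge1/2$. Its density cancels the normalizing constant of $\pi_\theta^{\otimes m}$. Given $(Z,s)$, the $\theta_Q$ are therefore independent. For $Q\in\mathcal S$, their weights are proportional to $e^{-\lambda\epsilon\theta_Q}g(\epsilon\theta_Q)$, where

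$$g(v)=(1+v)^a\exp\Big(\lambda v-s\int_Q\{(1+v\phi_Q)^a-1\}\Big).$$

Outside an event of probability $e^{-cn}$ we have $s\le4n$, and then $g''(v)=a(a-1)+O(\epsilon+\kappa^d)$ for $|v|\le\epsilon$. For $\kappa$ small, the signs $\sigma_Q$, $Q\in\mathcal S$, thus have conditional means at most $-\mu$, with $\mu=c\min(\epsilon^2,m^{-1/2})$.

The probability of a positive majority is nondecreasing in each mean. Its derivative in one mean is half the probability that the other $2m$ signs tie. If their means $\mu_i$ lie in $[-\mu,0]$, the Jensen inequality under the uniform law on ties bounds this probability from below by

$$4^{-m}\binom{2m}m\prod_i(1-\mu_i^2)^{1/2}\ge\frac c{\sqrt m}.$$

Finally, $\mathbb E^*{\rm Card}(\mathcal S)\ge cm$, since $mt^d\le\kappa^d$. We obtain $\mathbb P^*(\mathcal A)\le1/2-c\mu\sqrt m+Ce^{-cn}$, and therefore

$$\tau\ge c\min\{1,\sqrt m\,n^{-2\alpha_j/d}\}.$$

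As $\tau=\sqrt m\,\delta$, the four studies together prove the theorem. □

### 7.5 Proof of Proposition 3.1

Apply section 7.3 with $m=1$ to the sampler that draws from $\widehat\pi$; constants may now depend on $\varepsilon$. We have $\ell_j\ge c\log n$. Take $t=C_3r_j$ with $C_3$ large, so that $\mathbb E_{\mathbb Q}N_j(t)\ge a_j/2$ by Lemma 7.2. Since

$$(N_j(t)-1)(\ell_j-2d\log C_3)\le U,$$

Lemma 7.3 gives $\mathbb E_{\mathbb Q}N_j(t)^2\le C$. The Cauchy-Schwarz inequality and $\mathbb Q\le2\mathbb P$ yield $\mathbb P(N_j(t)\ge1)\ge c$.

Let $\mathcal O$ be the union of the balls $B(x,t)$, $x\in\mathcal X_j$. We have shown that $\mathbb E\widehat\pi(\mathcal O)\ge c-o(1)$, whereas $\mathbb E\pi_\theta(\mathcal O)\le Cnt^d\le Ce^{-\ell_j}\to0$. So the prior average of $\mathbb E_f\|\widehat\pi-\pi_f\|_{TV}$ is bounded away from zero. □

## 8 Appendix

We use two classical facts besides the theorem of Carathéodory. By the lemma of Dickson (1913), every subset of $\mathbb N^D$ has finitely many minimal elements for the coordinatewise order. By the bound of Hoffman (1952), the distance from a point to the solution set of a fixed feasible linear system is at most a constant times the largest violation of its constraints.

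**Lemma 8.1.** *For $a\in[0,\infty)^k$, say that a set of patterns covers $a$ if some convex combination of its elements dominates $a$. There are an integer $T(a)$ and $c(a)>0$ such that:*

*(i) If a set of patterns is stable under removal of items and covers $a$, then so does its intersection with $[0,T(a)]^k$.*

*(ii) Let $T\ge1$, and let $\nu$ be a random pattern in $[0,T]^k$ with $\mathbb E\nu_j\ge a_j-c(a)T^{-k-1}$ for all $j$. Then the values of $\nu$ cover $a$.*

**Proof.** (i) By the theorem of Carathéodory, the set contains a $(k+1)$-tuple that covers $a$. Among all covering tuples in $\mathbb N^{k(k+1)}$, finitely many are minimal. Let $T(a)$ be their largest entry. Our tuple dominates a minimal one, whose patterns belong to the set by stability.

(ii) Otherwise there is a sequence of counterexamples with $\mathbb E\nu_j\ge a_j-\varepsilon$ and $\varepsilon T^{k+1}\to0$. Along it, choose $D$ with $D/T\to\infty$ and $\varepsilon D^{k+1}\to0$. Write $\mathbb E\nu=\sum_{i=0}^k\lambda_i\nu^i$ as a convex combination of values of $\nu$.

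The largest weight eventually exceeds $1/D$. So one of the $k+1$ intervals $(D^{-l-1},D^{-l}]$, $1\le l\le k+1$, contains no weight. Let $\eta$ be its right endpoint and $\mathcal I=\{i:\lambda_i>\eta\}$. Then $\varepsilon=o(\eta)$, and the indices outside $\mathcal I$ contribute $O(\eta T/D)=o(\eta)$ to the mean and to the total weight.

Pass to a subsequence along which $\mathcal I$ is fixed and each $\nu^i_j$, $i\in\mathcal I$, is either constant or tends to infinity. Let $J_0$ be the set of $j$ for which all of them are constant. The linear system

$$x_i\ge0\ \ (i\in\mathcal I),\qquad\sum_{i\in\mathcal I}x_i=1,\qquad\sum_{i\in\mathcal I}x_i\nu^i_j\ge a_j\ \ (j\in J_0)$$

is now fixed, and $(\lambda_i)_{i\in\mathcal I}$ violates it by $o(\eta)$. It is feasible by compactness. By the bound of Hoffman, it has a solution within $o(\eta)$ of $(\lambda_i)_{i\in\mathcal I}$, hence a solution $x^*$ with all coordinates positive.

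Fix this $x^*$. For $j\notin J_0$, the sum $\sum_ix_i^*\nu^i_j$ tends to infinity. So $\sum_ix_i^*\nu^i$ eventually dominates $a$, a contradiction. □
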